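# Enumerative Branching without Repetition for Few Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced decision diagram stores the solutions of a discrete problem without representing any subproblem twice. To build it directly, we must recognize equivalent subproblems before branching on them. For several additively separable inequalities, Serra showed how to do so in a layer that has been populated in advance, which takes up to $2^k$ explored nodes when $k$ binary variables remain. We remove that hypothesis by testing the nodes of a layer together. Given $m$ inequalities with $B$-bit integer data, we find all equivalences among $W$ unexplored nodes in deterministic time $(2kB)^{O(m)}(W+W^{0.5003}2^{0.4997k})$. Consequently, after polynomial-time preprocessing, the reduced diagram for $n$ binary variables in a given order can be built in time $n^{O(m)}(S+S^{0.0006}2^{0.4997n})$, where $S$ is its size. For fixed $m$, this is exponentially below the meet-in-the-middle bound $2^{n/2}$ whenever $S$ is, and it is optimal up to a factor polynomial in $n$ when $S\ge 2^{n/2}$. For general finite domains, we obtain the analogous bounds with exponent $1/2$.

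**Keywords:** Branch-and-Bound · Decision Diagrams · Integer Programming · Output-Sensitive Algorithms · Subset Sum.

## 1 Introduction

A decision diagram with all the feasible or near-optimal solutions of an integer program lets us count those solutions, compare them, and reoptimize over them [24]. The diagram can be much smaller than the branching tree that lists the same solutions, since subtrees with identical solutions are stored once. Ideally, they would also be searched once.

The difficulty is that different subproblems may have the same solutions. Suppose that two binary variables remain, subject to

$$2x_1+5x_2\le\rho^1,\qquad 4x_1+3x_2\le\rho^2 .$$

The right-hand sides $(6,9)$ and $(9,6)$ both exclude only the assignment $(1,1)$, each through a different inequality. Both can be tightened to $(5,4)$ without losing a solution, which proves that they are equivalent. However, the tightened vector is usually known only after the subproblem has been searched. Comparing a new right-hand side with $(5,4)$ is not enough, since $(9,9)$ also exceeds that vector and has one more solution.

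Serra [23] makes such comparisons conclusive by first creating a node for every assignment to the remaining variables. In this paper, we instead compute the tightened vectors of many unexplored nodes at once, sharing the work among them.

### 1.1 Contribution

We replace the populated-layer condition of [23, Theorem 3] with an exact test that needs no explored nodes. First, we solve a linear equation on $k$ binary variables for $W$ different targets in deterministic time $W+W^{0.5003}2^{0.4997k}$, up to a factor polynomial in $k$ and the bit length (Theorem 2). Second, we find all equivalences among $W$ nodes with $m$ inequalities within the same bound, times a factor that is polynomial for fixed $m$ (Theorem 3). Finally, we build a reduced diagram of size $S$ on $n$ binary variables in time

$$n^{O(m)}\left(S+S^{0.0006}\,2^{0.4997n}\right)$$

plus a polynomial in the input size, branching once per nonterminal node (Theorem 4). Each result has a version with exponent $1/2$ for general finite domains. Under standard hypotheses, exponential dependence on $n$ and on $m$ cannot be avoided in such bounds (Section 7).

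## 2 Decision Diagrams

We consider problems of the form

$$f^i_1(x_1)+\dots+f^i_n(x_n)\le\rho^i\qquad\forall i=1,\dots,m,\tag{1}$$

where $n\ge2$, each $x_j$ has a finite domain $D_j$, and the functions $f^i_j$ are given as tables of rational numbers. Let $q\ge2$ bound the domain sizes. The variables are assigned in the order of their indices.

Fixing the first $n-k$ variables changes only the Right-Hand Side (RHS). Hence, all subproblems with $k$ remaining variables share a left-hand side, which we write as $f(x)=(f^1(x),\dots,f^m(x))$ when the layer is clear. A *node* of that layer is described by an RHS vector $\rho$, and its *solution set* is $X(\rho)=\{x:f(x)\le\rho\}$. Vectors are compared componentwise. A node is *explored* once its solution set is known, and two nodes of a layer are *equivalent* if their solution sets coincide.

The *reduced decision diagram* has, in each layer, one node for each nonempty solution set obtainable by fixing the preceding variables. Its arcs are the assignments to the next variable that leave a nonempty set. We denote its number of nodes by $S$, and we set $S=1$ if the problem is infeasible.

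**Definition 1 (Lower ends).** *If $X(\rho)\neq\emptyset$, the lower ends of $\rho$ are the entries of the vector $\beta(\rho)$ with $\beta^i(\rho)=\max\{f^i(x):x\in X(\rho)\}$.*

All logarithms other than $\ln$ are binary, $[\cdot]$ denotes an indicator, and $H$ is the binary entropy function. We use the standard estimate

$$\frac{2^{bH(t/b)}}{b+1}\le\binom bt\le2^{bH(t/b)}.\tag{2}$$

Running times refer to a random-access machine. The notation $O^*$ hides factors polynomial in the number of variables, in $q$, in the bit length of the integers, and in the logarithms of the list sizes.

## 3 Related Work

A diagram can be reduced after it has been built [7], but by then the repeated search has been paid for. For one inequality, the repetition is avoided by storing an interval of equivalent RHS values at each explored node [1, 2, 6, 23]. For several inequalities, Behle [6] builds one diagram per inequality and takes their conjunction. Those intermediate diagrams can be much larger than the output. One inequality may need $\Omega(2^{n/2})$ nodes in a given order [13], while its conjunction with its negation is empty. Other methods detect inequalities that have become redundant [3, 24], which reveals only some equivalences. The closest work is that of Serra [23], which we state in Section 4.

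Since two inequalities express an equation, our problem contains Subset Sum. The meet-in-the-middle algorithm of Horowitz and Sahni [12] solves Subset Sum in time $O^*(2^{n/2})$, and the same splitting has been applied to integer programs with many constraints [15]. The exponent was recently lowered by Li and Ye [18]. Ye [25] sharpened their bound to randomized time $O(2^{0.49998n})$, and a preprint of OpenAI [22] obtains randomized time $O(2^{0.49n})$ by another method.

These bounds concern one target, whereas a layer may have exponentially many nodes. Calling the algorithm of [22] on each target in our Section 6 would give a bounded-error construction in time $n^{O(m)}S^{0.51}2^{0.49n}$. Ignoring the factor $n^{O(m)}$, that is better than our deterministic bound when $S$ is below roughly $2^{0.019n}$, but it exceeds $2^{n/2}$ once $S>2^{n/51}$. Our bound keeps an exponential saving for all $S\le2^{(1/2-\delta)n}$, for each fixed $\delta>0$. We know of no earlier construction with this property.

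Section 5 builds on several known ideas. Writing a solution in many ways and filtering by a modulus is the representation technique [14]. Its worst-case use, with a separate treatment of blocks having few distinct sums, follows [5, 21]. The decisive idea of checking representations through a signed identity for partial match is due to Li and Ye [18] and is developed in [25]. We take from them the combination of signed monomials, coverings by owners, and rebalancing among colors. Such coverings go back to [11], and rebalancing to [17] (see also [4]).

Our identity applies those ingredients to patterns that specify a tenth of the positions, instead of half. We complement it with an eigenvalue argument in the tradition of [8], which proves a density statement of the kind studied in [10], and with a deterministic filter that serves all targets together. In Section 6, the passage from intervals to equations adapts the rounding technique of [20].

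## 4 Prior Result

We start from the fact that lower ends identify solution sets. The proof is included for completeness.

**Lemma 1 (Serra [23]).** *Two feasible nodes of a layer are equivalent if and only if they have the same lower ends.*

*Proof.* The set $X(\rho)$ determines $\beta(\rho)$. Conversely, $\beta(\rho)\le\rho$, and every $x\in X(\rho)$ satisfies $f(x)\le\beta(\rho)$. Hence, $X(\rho)=X(\beta(\rho))$. □

Call an explored node a *candidate* for $\rho$ if its lower ends are at most $\rho$. Call it a *top candidate* if, in addition, its lower ends are at least those of every candidate. A layer is *populated* if, for each assignment $x$ to the remaining variables, it has an explored node with lower ends $f(x)$.

**Theorem 1 (Serra [23, Theorem 3]).** *In a populated layer, a node with a top candidate is equivalent to it, and a node without candidates is infeasible.*

If this conclusion is to hold for every RHS, then $2^k$ explored nodes may be necessary. Take $m=1$ and $f(x)=\sum_{j=1}^k2^{j-1}x_j$ on binary variables, and suppose that no explored node has lower end $\rho$ for some $\rho\in\{0,\dots,2^k-1\}$. Then $\rho$ is feasible, but it has either no candidate or a top candidate with fewer solutions. A smaller cost therefore requires a different test.

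## 5 The Case of One Equation

In this section, we decide which of $W$ targets are attained by an additively separable function. Meet-in-the-middle does so with two lists. The first combines the targets with the assignments to some variables, and the second has the assignments to the other variables. For $k$ binary variables, the product of their sizes is $W2^k$.

To lower that product, we let the lists share a block of variables. An assignment $y$ to the block is written as $s+z$, where the binary vector $s$ goes to the first list and a sparse correction $z$ goes to the second. Since there are many ways to do so, we can discard most entries of both lists. We then have to exclude the pairs for which $s+z$ is not binary without inspecting them one by one. This leads to the following result.

**Theorem 2.** *Let $g(x)=g_1(x_1)+\dots+g_k(x_k)$ be given by integer tables, and let $N$ be the product of the domain sizes. Given a set of $W$ integer targets, we can deterministically find all those attained by $g$*

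- *(a) in time $O^*(W+\sqrt{WN})$ for arbitrary finite domains;*
- *(b) in time $O^*(W+W^{0.5003}\,2^{0.4997k})$ for binary domains.*

Part (a) is the classical argument of [12]. For part (b), we need three lemmas. They show how to check that $s+z$ is binary, that enough representations exist, and how to filter them.

Let $h$ be a sufficiently large multiple of $20$. The shared block has $d=20h$ positions, divided into a set $P$ of size $16h$ and a set $Q$ of size $4h$. A *move* is a vector $z\in\{-1,0,1\}^d$ with exactly $h$ nonzero entries in $P$ and $h$ in $Q$. Two binary vectors are *neighbors* if their difference is a move. Every binary vector has

$$M=\binom{16h}{h}\binom{4h}{h}\le2^{9h}$$

neighbors. The *density* of $Y\subseteq\{0,1\}^d$ is $|Y|/2^d$. A *subcube* is a subset of $\{0,1\}^d$ obtained by fixing some positions. We also let

$$A=5^h\,2^{9h/5}\le 2^{5h}.$$

**Lemma 2.** *In time $O^*(4^d)$, we can construct a family $\mathcal G$ of subcubes and integer coefficients $\gamma(z,G)$ such that, for every $s\in\{0,1\}^d$ and every move $z$,*

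$$\big[s+z\in\{0,1\}^d\big]=\sum_{G\in\mathcal G}\gamma(z,G)\,[s\in G].\tag{3}$$

*There are $O^*(MA)$ nonzero coefficients, and $\sum_{G\in\mathcal G}|G|=O^*(M2^{d-h/10}/A)$.*

*Proof.* We use the greedy covering bound [19]. For $t\le\mu\le b$, a random $\mu$-subset of a $b$-set contains a given $t$-subset with probability $\binom\mu t/\binom bt$. Hence, the greedy algorithm covers all $t$-subsets with at most $(b+1)\binom bt/\binom\mu t$ sets of size $\mu$. We assign to each $t$-subset one covering set that contains it, called its *owner*.

For $0\le t\le h$, let $\mathcal O_t$ be such a covering of the $t$-subsets of $P$ by $2t$-subsets. For $9h/5\le\mu\le9h/4$, let $\mathcal O'_\mu$ be such a covering of the $h$-subsets of $Q$ by $\mu$-subsets. Since $\binom{16h}{t-1}\le\frac1{15}\binom{16h}{t}$ for $1\le t\le h$, we have

$$|\mathcal O_t|=O^*\!\left(\binom{16h}h15^{t-h}4^{-t}\right),\qquad|\mathcal O'_\mu|=O^*\!\left(\binom{4h}h\Big/\binom\mu h\right).\tag{4}$$

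The left side of (3) is the product of $s_j$ over the positions with $z_j=-1$ and of $1-s_j$ over those with $z_j=1$. We expand first its factor on $P$ and then its factor on $Q$.

*Expansion on $P$.* Let $F$ be the support of $z$ in $P$, and let $F^-=\{j\in F:z_j=-1\}$. The factor on $P$ equals

$$\sum_{F^-\subseteq U\subseteq F}(-1)^{|U\setminus F^-|}\prod_{j\in U}s_j .$$

For $|U|=t$, we replace the monomial with the sum of the indicators of the $2^t$ assignments to the owner of $U$ that are equal to one on $U$. A resulting term has *color* $(t,i)$ if its assignment has $t+i$ ones, where $0\le i\le t$. Define

$$\pi_{t,i}=\binom ht2^t\binom ti,\qquad\lambda_{t,i}=15^{t-h}\,16^{-t}\binom{2t}{t+i}.$$

Over all restrictions of moves to $P$, there are $\binom{16h}h\pi_{t,i}$ terms of color $(t,i)$. This follows by choosing $F$, then $U\subseteq F$, then $F^-\subseteq U$, and then the $i$ additional ones. We have

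$$\pi_{t,i}\le\binom ht4^t\le5^h,\qquad\lambda_{t,i}\le15^{t-h}4^{-t}\le4^{-h}.\tag{5}$$

Vandermonde's identity gives $\binom{2t}{t+i}\binom ti\le\binom{3t}t\le(27/4)^t$. Therefore,

$$\lambda_{t,i}\pi_{t,i}\le\binom ht\left(\frac1{15}\right)^{h-t}\left(\frac{27}{32}\right)^t\le\left(\frac{437}{480}\right)^h\le2^{-h/8}.\tag{6}$$

*Expansion on $Q$.* For each color, let $\mu=\mu_{t,i}$ be the largest integer in $[9h/5,9h/4]$ with $\pi_{t,i}2^\mu\le A$. It exists by (5). The factor on $Q$ prescribes the values of $h$ positions. In each term of color $(t,i)$, we replace that factor with the sum of the indicators of its $2^{\mu-h}$ extensions to the owner of those positions in $\mathcal O'_\mu$.

Every term is now a signed indicator of a subcube. For color $(t,i)$, the subcube belongs to the family $\mathcal G_{t,i}$ of subcubes that fix a member of $\mathcal O_t$ with exactly $t+i$ ones and fix a member of $\mathcal O'_\mu$ in any way. Let $\mathcal G$ be the union of these families. All replacements are exact, so collecting terms gives (3).

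*Sizes.* There are $O(h^2)$ colors, so it suffices to bound each one. Over all moves, color $(t,i)$ has

$$\binom{16h}h\pi_{t,i}\cdot\binom{4h}h2^h\cdot2^{\mu-h}=M\pi_{t,i}2^\mu\le MA$$

terms. By (4),

$$\sum_{G\in\mathcal G_{t,i}}|G|\le2^d\,|\mathcal O_t|\binom{2t}{t+i}4^{-t}\,|\mathcal O'_\mu|=O^*\!\left(2^dM\lambda_{t,i}\Big/\binom\mu h\right).\tag{7}$$

Since $4/9\le h/\mu\le5/9$ and $H(4/9)>0.991$, estimate (2) gives $\binom\mu h\ge2^{\mu-0.021h}/(\mu+1)$.

If $\mu<9h/4$, then $A<2\pi_{t,i}2^\mu$ by maximality, and (6) gives $\lambda_{t,i}2^{-\mu}A\le2\cdot2^{-h/8}$. If $\mu=9h/4$, then (5) gives $\lambda_{t,i}2^{-\mu}A\le(5/4)^h2^{-9h/20}\le2^{-h/8}$, because $\log(5/4)<0.325$. Since $1/8-0.021>1/10$, in both cases (7) is $O^*(M2^{d-h/10}/A)$.

*Time.* Each covering takes at most $M$ greedy steps, and each step scans at most $3^{16h}$ pairs of nested sets. We have $M3^{16h}\le4^d$. The bounds above show that all terms, and all members of all subcubes, can also be listed in time $O^*(4^d)$. □

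**Lemma 3.** *If $Y\subseteq\{0,1\}^d$ has density $\alpha\ge2^{-h/20}$, then at least half of its members have at least $\alpha M/4$ neighbors in $Y$.*

*Proof.* Consider a block of $b$ positions and a fixed $j$-subset $J$ of it. Let $\kappa_i=\kappa_i(j)$ be the average of $(-1)^{|U\cap J|}$ over the $i$-subsets $U$ of the block. Then $\kappa_0=1$ and $\kappa_1=1-2j/b$. Toggling a uniformly random position of $U$ gives the Krawtchouk recurrence

$$(b-i)\kappa_{i+1}=(b-2j)\kappa_i-i\kappa_{i-1}.$$

We bound $\kappa_h(j)$ from below for our two blocks. Take $(b,j_0,\theta)=(16h,\,b/4,\,1/4)$ for $P$ and $(b,j_0,\theta)=(4h,\,b/16,\,1/2)$ for $Q$. In both cases,

$$b-2j_0-i/\theta\ge\theta(b-i)\qquad\text{for }0\le i\le h.$$

For $j\le j_0$, induction on the recurrence then gives $\kappa_{i+1}\ge\theta\kappa_i>0$ for all $i<h$. Since $h$ is even, $\kappa_h(b-j)=\kappa_h(j)$. Thus, $\kappa_h(j)$ can be negative only if $j_0<j<b-j_0$.

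Parseval's identity gives $\sum_j\binom bj\kappa_h(j)^2=2^b/\binom bh$. In both blocks we have $\{h,j_0\}=\{b/16,b/4\}$, and $H(1/16)+H(1/4)>9/8$. Hence, for $j_0<j<b-j_0$,

$$\kappa_h(j)^2\le\frac{2^b}{\binom b{b/16}\binom b{b/4}}\le(b+1)^22^{-b/8}.$$

It follows that $\kappa_h(j)\ge-\eta$ for all $j$ in both blocks, where $\eta=(16h+1)2^{-h/4}$.

Let $T$ be the matrix that averages over neighbors. The characters of the cube form an orthogonal eigenbasis of $T$, and each eigenvalue is the product of a value $\kappa_h$ for $P$ and one for $Q$. Both factors lie in $[-\eta,1]$, so every eigenvalue is at least $-\eta$. The constant vector has eigenvalue $1$. Therefore, the indicator vector $v$ of a nonempty set $Y'$ of density $\alpha'$ satisfies $v^\top Tv\ge(\alpha'-\eta)|Y'|$. In other words, the members of $Y'$ have on average at least $(\alpha'-\eta)M$ neighbors in $Y'$.

Now let $Y'$ consist of the members of $Y$ with fewer than $\alpha M/4$ neighbors in $Y$. Suppose, for contradiction, that $\alpha'>\alpha/2$. For large $h$ we have $\eta\le\alpha/4$, so some member of $Y'$ has more than $\alpha M/4$ neighbors in $Y'\subseteq Y$. This contradicts the definition of $Y'$. □

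**Lemma 4.** *Let $a\in\mathbb Z^d$, and let $Y\subseteq\{0,1\}^d$ have density $\alpha\ge2^{-h/20}$ and pairwise distinct sums $a\cdot y$. In time $O^*(4^d)$, we can find $Y^*\subseteq Y$ with $|Y^*|\ge|Y|/4$ and the following property. Given any lists $L$ and $R$ of integers, in time*

$$O^*\!\left(4^d+|L|\,\frac{2^{d-h/10}}A+|R|\,\frac A\alpha\right)\tag{8}$$

*we can mark entries of $L$ so that:*

- *(i) if $\ell$ is marked, then $\ell+a\cdot y+r=0$ for some $y\in\{0,1\}^d$ and $r\in R$;*
- *(ii) if $\ell+a\cdot y+r=0$ for some $y\in Y^*$ and $r\in R$, then $\ell$ is marked.*

*Proof.* We choose a modulus and a set of residues, and then we evaluate (3) on the entries having those residues.

*The modulus.* Let $K=\lceil\alpha M/4\rceil$. For each $y\in Y$ with at least $K$ neighbors in $Y$, select a set $\Gamma(y)$ of $K$ such neighbors. By Lemma 3, this applies to at least half of $Y$.

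Let $\tau\ge1$ bound the bit length of the differences between the sums $a\cdot s$ with $s\in Y$. Each difference between distinct members is nonzero, and so it has at most $\tau$ prime divisors. If $p$ is uniform among the first $4K\tau$ primes, then the expected number of pairs in $\Gamma(y)$ with congruent sums modulo $p$ is at most $K/8$. With probability at least $3/4$, there are at most $K/2$ such pairs. In that case, the sums over $\Gamma(y)$ occupy at least $K/2$ residues.

Hence, for one of these primes, at least $|Y|/4$ vectors $y$ have at least $K/2$ such residues. We find this prime $p$ by trying them all, and we let $Y^*$ be the set of those vectors. This takes time $O^*(2^dM^2)$, which is $O^*(4^d)$. Note that $p\ge K/2$, and that $p=O^*(K)$ by Chebyshev's bound on primes.

*The residues.* Say that $c\in\mathbb Z_p$ *serves* the pair $(\xi,y)\in\mathbb Z_p\times Y^*$ if $\xi+a\cdot s\equiv c$ for some $s\in\Gamma(y)$. Each pair is served by at least $K/2$ residues. Thus, the greedy algorithm finds a set $C$ serving all pairs with

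$$|C|\le1+\frac{2p}K\ln(p2^d)=O^*(1).$$

This takes time $O^*(p^22^d)$, which is $O^*(4^d)$. Every translate $C+w$ also serves all pairs, because $\xi$ ranges over all of $\mathbb Z_p$.

*The subcubes.* Take the identity of Lemma 2. It remains valid if we complement a fixed set of positions in all subcubes and negate those positions in all moves. Over the $2^d$ choices of this set, the average of $\sum_G|G\cap Y|$ is $\alpha\sum_G|G|$. We tabulate the number of subcubes containing each vector and try all choices in time $O^*(4^d)$. Hence, we may assume that

$$\sum_{G\in\mathcal G}|G\cap Y|=O^*(\alpha M2^{d-h/10}/A).\tag{9}$$

*The records.* A *left record* is a triple $(\ell,s,G)$ with $\ell\in L$ and $s\in G\cap Y$. Its *value* is $\ell+a\cdot s$. A *right record* is a triple $(r,z,G)$ with $r\in R$ and $\gamma(z,G)\ne0$. Its value is $-r-a\cdot z$. We keep a record if its value modulo $p$ lies in $C+w$.

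For uniform $w\in\mathbb Z_p$, each record is kept with probability $|C|/p=O^*(1/(\alpha M))$. By (9) and Lemma 2, there is a $w$ for which the number of kept records is within (8).

To find this $w$, we group the entries of $L$ and $R$ by their residues, and the pairs $(s,G)$ and $(z,G)$ by the residues of $a\cdot s$ and $a\cdot z$. Two cyclic convolutions give the number of records with each residue, and thus the best $w$, in time $O^*(p^2)$. We then list the kept records by looking up one group for each list entry and each member of $C+w$. The grouping and lookups add $O^*(4^d+|L|+|R|)$ time, which is within (8).

*The marks.* For each combination of a value and a subcube $G$ occurring among the kept right records, we add their coefficients $\gamma(z,G)$. Each kept left record retrieves the sum for its own value and subcube, taking zero if there is none. We add the retrieved sums for each $\ell$, and we mark $\ell$ if its total is positive. By sorting, this also takes time within (8).

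A right record with the same value as a kept left record is itself kept. Hence, by (3), the total for $\ell$ is exactly the number of triples $(s,z,r)$, with $s\in Y$, $z$ a move, and $r\in R$, such that

$$(\ell+a\cdot s)\bmod p\in C+w,\qquad\ell+a\cdot(s+z)+r=0,\qquad s+z\in\{0,1\}^d.$$

This proves (i). For (ii), the set $C+w$ serves $(\ell\bmod p,\,y)$ through some $s\in\Gamma(y)$. The triple $(s,y-s,r)$ is then counted. □

With these lemmas, we can prove the theorem.

*Proof (Theorem 2).* For (a), if $W\ge N$ we list all values of $g$ and look up the targets. Otherwise, we take an initial segment of the variables whose number $N'$ of assignments satisfies $N'\le\sqrt{N/W}<qN'$. One list has the $WN'$ differences between a target and a partial sum on that segment. The other has the $N/N'$ partial sums on the remaining variables. Both have size at most $q\sqrt{WN}$, and we match them by sorting.

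For (b), a function of a binary variable is affine. By shifting the targets, we may assume that $g$ is linear. Let $\nu=k-\log W$. If $\nu$ is below a suitable absolute constant, then $2^k=O(W)$ and part (a) suffices. Otherwise, let $h$ be the largest multiple of $20$ not exceeding $\nu/81$. The first $d=20h\le\nu/4$ variables form the shared block, and $a$ is their vector of coefficients.

For $0\le u\le k-d$, let $L_u$ list each partial sum on the next $u$ variables minus each target, with every entry labeled by its target. Let $R_u$ list the partial sums on the last $k-d-u$ variables. Then $|L_u|=W2^u$ and $|R_u|=2^{k-d-u}$.

Suppose that $c_L,c_R\in[1,2^d]$ satisfy $c_Lc_R\le2^{d-h/20}$. The ratio of $c_L|L_u|$ to $c_R|R_u|$ is at most $2^{2d-\nu}\le1$ for $u=0$ and at least $2^{k-2d}\ge1$ for $u=k-d$. It grows by a factor of four at each step. Hence, we can choose $u$ so that

$$c_L|L_u|+c_R|R_u|=O\!\left(\sqrt{W2^{k-h/20}}\right)=O\!\left(W2^{\nu/2-h/40}\right).\tag{10}$$

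Initially, let $Y$ contain one vector $y\in\{0,1\}^d$ for each distinct value of $a\cdot y$. While the density $\alpha$ of $Y$ is at least $2^{-h/20}$, we perform the following round. We choose $u$ as in (10) for $c_L=2^{d-h/10}/A$ and $c_R=A/\alpha$, which satisfy the conditions above. We apply Lemma 4 to $L_u$ and $R_u$, accept the targets of the marked entries, and remove $Y^*$ from $Y$. There are $O(h)$ rounds, since each removes at least a quarter of $Y$.

Once $|Y|<2^{d-h/20}$, we choose $u$ for $c_L=1$ and $c_R=2^{d-h/20}$. We list the values $-a\cdot y-r$ with $y\in Y$ and $r\in R_u$, and we accept the targets of the entries of $L_u$ found among them.

Every accepted target is attained, by Lemma 4(i) or by the final comparison. Conversely, an attained target has a solution whose shared part $y$ lies in the initial set $Y$. The target is accepted in the round that removes $y$, or else in the final comparison.

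The total time is $O^*(4^d+W2^{\nu/2-h/40})$. We have $4^d\le2^{40\nu/81}\le2^{0.4997\nu}$ and $h/40\ge\nu/3240-1/2\ge0.0003\nu-1/2$. Thus, the time is $O^*(W2^{0.4997\nu})=O^*(W^{0.5003}2^{0.4997k})$. □

## 6 The Case of Multiple Inequalities

We now return to problem (1). We first use Theorem 2 to compute the lower ends of unexplored nodes, and then we apply that computation to one layer after another.

### 6.1 An Exact Test

Consider a layer with $k\ge1$ remaining variables, which have $N$ assignments in total. Define

$$T(W)=\begin{cases}W+W^{0.5003}\,2^{0.4997k}&\text{if the domains are binary,}\\[2pt]W+\sqrt{WN}&\text{otherwise.}\end{cases}$$

Note that $T(cW)\le cT(W)$ for $c\ge1$.

**Theorem 3.** *Suppose that we are given $W$ distinct RHS vectors in this layer, and that their entries and the table entries are integers of at most $B$ bits. In deterministic time $(kqB)^{O(m)}\,T(W)$, we can identify the infeasible nodes and compute the lower ends of all others. In particular, we can partition the nodes into their equivalence classes, even if the layer has no explored node.*

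A lower end can be found by binary search if we can impose a lower bound on $f^i(x)$ in addition to the upper bounds. The next lemma answers such questions for many nodes together.

**Lemma 5.** *Let the table entries be integers of at most $B$ bits. Given $W$ distinct boxes in $\mathbb R^m$ with integer endpoints of $O(B+\log k)$ bits, we can determine which of them contain a vector $f(x)$ in time $(kqB)^{O(m)}\,T(W)$.*

*Proof.* We subtract from each table its minimum and translate the boxes accordingly. After increasing $B$ by one, all table entries lie in $[0,2^B)$.

Fix an inequality $i$, and let $[e,e']$ be the corresponding side of a box. For $\sigma=0,\dots,B$, define

$$F^i_\sigma(x)=\sum_j\left\lfloor f^i_j(x_j)/2^\sigma\right\rfloor,\qquad I(\sigma,v)=\left[2^\sigma v,\;2^\sigma v+k(2^\sigma-1)\right].$$

Then $f^i(x)\in I(\sigma,F^i_\sigma(x))$. For an integer $0\le v<k2^B$, call $(\sigma,v)$ *admissible* if $I(\sigma,v)\subseteq[e,e']$ and either $v=0$ or $2^\sigma v$ is within distance $3k2^\sigma$ of $e$ or $e'$. Each $\sigma$ has at most $6k+3$ admissible values of $v$.

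We claim that $f^i(x)\in[e,e']$ if and only if $F^i_\sigma(x)=v$ for some admissible pair. Sufficiency follows from $I(\sigma,v)\subseteq[e,e']$. For necessity, take the largest $\sigma\le B$ with $I(\sigma,F^i_\sigma(x))\subseteq[e,e']$, which exists because $\sigma=0$ qualifies. Let $v=F^i_\sigma(x)$. If $\sigma=B$, then $v=0$. Otherwise, the interval for $\sigma+1$ contains $f^i(x)$, has length below $2k2^\sigma$, and extends outside $[e,e']$. Thus, $f^i(x)$ is within $2k2^\sigma$ of an endpoint, and $2^\sigma v$ is within $3k2^\sigma$ of it. This proves the claim.

Now fix $(\sigma_1,\dots,\sigma_m)$. Each box yields at most $(6k+3)^m$ systems $F^i_{\sigma_i}(x)=v_i$, $i=1,\dots,m$, in which all pairs are admissible. Both sides of each equation lie in $[0,k2^B)$. Hence, such a system is equivalent to

$$\sum_{i=1}^m(k2^B)^{i-1}F^i_{\sigma_i}(x)=\sum_{i=1}^m(k2^B)^{i-1}v_i .$$

The left side is additively separable and does not depend on the box. One application of Theorem 2, with at most $(6k+3)^mW$ targets, therefore decides all these systems. We repeat this for the $(B+1)^m$ choices of $(\sigma_1,\dots,\sigma_m)$. By the claim, a box contains a vector $f(x)$ exactly when one of its systems has a solution. □

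*Proof (Theorem 3).* We first apply Lemma 5 to the boxes $\prod_i[-k2^B,\rho^i]$, which identifies the infeasible nodes. For a feasible node, $\beta^i(\rho)$ is the largest integer to which we can raise the lower endpoint of side $i$ while the box still contains a vector $f(x)$. We run the binary searches of all nodes together, with one application of Lemma 5 per step. In total, there are $O(m(B+\log k))$ applications. By Lemma 1, sorting the resulting vectors gives the equivalence classes of the feasible nodes. □

### 6.2 Direct Construction

Theorem 1 can be applied to one node at a time during a depth-first search. Theorem 3 benefits from treating many nodes together, so we use it in a breadth-first search. Near the root there are few nodes, and near the terminal there are few remaining assignments. The product of these two quantities never exceeds the number of complete assignments.

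**Theorem 4.** *After preprocessing in time polynomial in the input size, the reduced decision diagram of (1) for the given variable order can be constructed deterministically*

- *(a) in time $(nq)^{O(m)}\left(S+\sqrt{|D_1|\cdots|D_n|}\right)$ for arbitrary finite domains;*
- *(b) in time $n^{O(m)}\left(S+S^{0.0006}\,2^{0.4997n}\right)$ for binary domains.*

*The search branches once on each nonterminal node of the diagram and on no other node. The time bounds include all equivalence tests.*

*Proof.* We first shorten the coefficients. Given $w\in\mathbb Q^r$ and a positive integer $\Delta$, the algorithm of Frank and Tardos [9] finds in polynomial time a vector $\bar w\in\mathbb Z^r$ with $\|\bar w\|_\infty\le2^{4r^3}\Delta^{r(r+2)}$ such that $w\cdot v$ and $\bar w\cdot v$ have the same sign for all $v\in\mathbb Z^r$ with $\|v\|_1<\Delta$. We apply it with $\Delta=n+2$ to the table entries and RHS of each inequality. This preserves the solutions, and thus the diagram. All integers passed to Theorem 3 below then have $(nq)^{O(1)}$ bits.

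We apply Theorem 3 to the root and stop if it is infeasible. Suppose that the layer in which $x_j$ is assigned has been built, with each node stored by its lower ends $\beta$. For each node and each $v\in D_j$, we form the child with RHS $(\beta^i-f^i_j(v))_{i=1}^m$. We apply Theorem 3 to these children, discard the infeasible ones, and merge those with equal lower ends. If no variable remains, a child is feasible exactly when its RHS is nonnegative, and all feasible children form the terminal. By Lemma 1 and induction, we obtain exactly the nodes and arcs of the reduced diagram.

If $W$ children are tested in a layer with $N$ remaining assignments, then $W\le qS$ and $WN\le|D_1|\cdots|D_n|$. Since $T(W)=O(W+\sqrt{WN})$ for both kinds of domain, summing over the layers gives (a). For binary domains,

$$T(W)=W+W^{0.0006}\,(W2^k)^{0.4997}\le2S+(2S)^{0.0006}\,2^{0.4997n},$$

which gives (b). □

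**Corollary 1 (Small and large diagrams).** *Let the domains be binary, and exclude the preprocessing time. If $S\ge2^{n/2}$, then the construction takes time $n^{O(m)}S$. If $m=o(n/\log n)$ and $S\le2^{(1/2-\delta)n}$ for a fixed $\delta>0$, then it takes time $2^{(1/2-0.0006\delta+o(1))n}$.*

*Proof.* In the first case, $2^{0.4997n}\le S^{0.9994}$. In the second, $n^{O(m)}=2^{o(n)}$, and both terms in Theorem 4(b) are at most $2^{(1/2-0.0006\delta)n}$. □

## 7 Computational Limits

For one inequality, the reduced diagram can be built in time polynomial in the input and output sizes [1, 6]. Standard reductions explain why Theorem 4 has an exponential term in $n$, and why it needs a restriction on $m$ to be useful.

**Proposition 1.** *Suppose that a deterministic algorithm builds reduced diagrams for linear inequalities on binary variables in time $\varphi(m)\,S^{O(1)}\,2^{\delta n}$ times a polynomial in the input size.*

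- *(a) If it works for $m=2$, then Subset Sum can be solved in deterministic time $O^*(2^{\delta n})$. In particular, $\delta=0$ implies $\mathrm P=\mathrm{NP}$.*
- *(b) If it works for all $m$, with $\delta<1$ and $\varphi(m)=2^{o(m)}$, then the Strong Exponential Time Hypothesis fails.*

*Proof.* We can decide feasibility by running the algorithm for the time allowed when $S=1$. The problem is infeasible exactly when the algorithm returns the empty diagram within that time. Part (a) follows by writing an equation as two inequalities.

For (b), fix $\varepsilon>0$ with $\delta+2\varepsilon<1$. For any fixed clause width, the sparsification lemma [16] rewrites a CNF formula on $n$ variables, in time $O^*(2^{\varepsilon n})$, as a disjunction of at most $2^{\varepsilon n}$ CNF formulas with $O(n)$ clauses each. Every clause is a linear inequality, and $\varphi(O(n))=O(2^{\varepsilon n})$. Satisfiability could thus be decided in time $O^*(2^{(\delta+2\varepsilon)n})$ for every fixed width. □

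## 8 Conclusion

This paper showed that equivalent nodes can be identified exactly without populating their layer. Our first contribution is a deterministic algorithm that beats meet-in-the-middle for one binary equation whenever the targets are exponentially fewer than the assignments. Our second contribution uses it to compute the lower ends of unexplored nodes, which turns Serra's characterization of explored nodes into a test that can precede branching. Our third contribution is a direct construction of the reduced diagram whose cost depends on the final diagram, and not on the size of any intermediate one.

The results are worst-case bounds for problems with few inequalities, and we report no experiments. The saving below the exponent $1/2$ is asymptotic and is proved only for binary domains. Natural next steps are to obtain such a saving for arbitrary tables on larger domains, to reduce the factor $n^{O(m)}$, and to reach the exponent $0.49$ of [22] for many targets at once.
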